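\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\SNR}{\mathrm{SNR}_*}

\begin{document}
\title{The Worst-Case Signal-to-Noise Threshold of Inverse LQR with Off-Policy Data from Stable Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

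\begin{abstract}
This paper asks how large the signal-to-noise ratio (SNR) must be before a linear quadratic cost can be recovered from an exactly known expert gain and arbitrary persistently exciting (PE) off-policy data. We answer the question up to polynomial factors, in the worst case over plants with $n\ge4$ states, at most $n$ inputs, spectral radius at most $\rho<1$, bounded system and cost matrices, and a controllability Gramian within a constant factor of the identity. The noise is independent, bounded and of zero mean. Under the usual quantitative PE condition of order $n+1$, the critical SNR is $\beta^n$, where $\beta=(1+\rho)/(1-\rho)$. Below it, a stabilizing feedback produces identical data on eight plants that share the expert gain but admit no common cost, so no estimator is consistent. With two or more inputs the error floor does not depend on $n$. Above it, a least-squares estimator drives the squared optimality residual to zero at rate $1/t$. For PE of any order $L\ge n+1$ the exponent of the threshold is given in closed form, and it vanishes exactly when $L\ge\beta n+1$. For open-loop inputs every SNR suffices, but the worst-case sample size grows with the square of the same threshold. In an explicit example with ten states, an SNR of $10^8$ is not enough.
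\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{I}{nverse} reinforcement learning (IRL) seeks a cost under which an observed policy is optimal. For the linear quadratic regulator (LQR) the question goes back to Kalman \cite{Kalman}. When the plant is unknown, the missing information has to come from measured trajectories, and it matters how they were collected. Earlier model-free schemes such as \cite{Xue} tie the collection of data to the learning iterations. Recent work treats convex formulations \cite{Nguyen} and the conditioning of the finite-horizon problem \cite{YuNi}.

Li, Cao, Liu and Xie \cite{Li} proposed to learn the cost from the expert gain and completely off-policy data, which may have been recorded during an unrelated task. Their requirement on the input is that its Hankel matrix of depth $n+1$ be persistently exciting (PE) at a level $\gamma$. Their analysis of an online interior-point recursion then assumes that the signal-to-noise ratio (SNR) $\gamma/\kappa$, with $\kappa$ the noise bound, exceeds a threshold that depends on the plant. They regard both assumptions as mild. Since the noise is independent and has zero mean, one may even hope that a better estimator would average it out and need no SNR assumption at all.

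The threshold in \cite{Li} rests on quantitative forms of the fundamental lemma of Willems et al.\ \cite{Willems}. These bound the smallest singular value of the input-state data through a finite-horizon controllability constant \cite{Coulson,Coulson2} or through Markov parameters \cite{Green,Berberich}. They are sufficient conditions, and they do not determine what an arbitrary estimator can achieve. The necessity of PE for the rank condition is studied in \cite{Shakouri}, and frequency-domain shortcomings of rank-based PE are discussed in \cite{Giacomelli}.

Known lower bounds concern other obstacles. For IRL they count transitions or demonstrations in Markov decision processes \cite{Metelli,Zhao,Schlag}. Exponential sample bounds are known for system identification \cite{Tsiamis} and for the forward LQR \cite{Lee}. The hard plants of \cite{Tsiamis} are weakly coupled chains with exponentially ill-conditioned Gramians, which no input of moderate energy can excite. Moreover, hardness of identification does not imply hardness of IRL. The learner is given the expert gain, and it may return any of the many costs that explain this gain.

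In this paper we determine how far the SNR assumption can be weakened. We work with plants that have $n\ge4$ states, spectral radius at most $\rho<1$ and a \emph{well-conditioned} Gramian (Definition~\ref{def:class}), and we allow PE of any order $L\ge n+1$. Put $\beta=(1+\rho)/(1-\rho)$. The following statements are worst-case over this class and hold up to factors polynomial in $L$, $1/\rho$ and $1/(1-\rho)$.
\begin{itemize}
\item The critical SNR is $e^{\cE}$ for an explicit exponent $\cE$. It equals $\beta^n$ for the order $L=n+1$ used in \cite{Li}, and $\cE=0$ exactly when $L\ge\beta n+1$.
\item Below the threshold, no estimator recovers a valid cost even from infinitely many samples. The bad data come from a stabilizing, lightly damped regulator for another task, under i.i.d.\ isotropic noise. The error floor is inverse polynomial for one input and independent of $n$ for two or more inputs.
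\item Above the threshold, and at every SNR for open-loop inputs, the loss of \cite{Li} on the true plant is of order at most $e^{2\cE}\kappa^2/(\gamma^2t)$, up to a logarithm. A periodic experiment with rank-one noise shows that the factor $e^{2\cE}$ cannot be improved for open-loop inputs.
\end{itemize}

Several ingredients are classical. These are the filtering of data by an annihilating polynomial \cite{Green,Berberich}, the loss of identifiability under feedback \cite{Gustavsson}, Laguerre networks \cite{Wahlberg}, and Kalman's return-difference identity \cite{Kalman}. The exponent comes from a reduction to Lorentz's incomplete polynomials \cite{Lorentz}, for which we use the standard potential-theoretic tools of \cite{SaffTotik}. Exponential growth between equispaced nodes also underlies the impossibility theorem of \cite{Platte}.

Section~\ref{sec:prob} formulates the problem and states the threshold. Sections~\ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:example} works out an example, and Section~\ref{sec:concl} concludes.

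\textit{Notations:} $\norm{\cdot}$ is the Euclidean or Frobenius norm, $\norm{\cdot}_2$ the spectral norm, and $e_i$ the $i$th unit vector. For a matrix $M$, $\smin(M)=\min_{\norm v=1}\norm{v^\top M}$. The unit circle is $\T$, and $\norm{F}_\T^2$ is the mean of $\norm{F(z)}^2$ over $\T$. For a polynomial, $\norm{\cdot}_\T$ is the norm of the coefficient vector. We put $\ell=L/(\rho(1-\rho))$ and write $X\lesssim Y$, or $Y\gtrsim X$, if $X\le\ell^CY$ for an absolute constant $C$. The value of $C$ may change from line to line.

\section{Problem Formulation}\label{sec:prob}
The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k,
\end{equation}
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $1\le m\le n$. The expert minimizes the long-run average of $x_k^\top Q^*x_k+\norm{u_k}^2$. It applies $u_k=-\bar Kx_k$, where
\begin{equation}\label{eq:are}
\begin{aligned}
\bar K&=(I+B^\top PB)^{-1}B^\top PA,\\
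P&=Q^*+A^\top PA-A^\top PB\bar K.
\end{aligned}
\end{equation}
For $Q^*\succ0$, a positive definite solution of this algebraic Riccati equation (ARE) is unique and makes $A_K:=A-B\bar K$ stable.

\begin{definition}[Well-conditioned instances]\label{def:class}
Fix $\rho\in(0,1)$. The class $\cC$ consists of all $(A,B,Q^*)$ such that $A$ has spectral radius at most $\rho$, $\norm{[A~B]}_2\le2$, $0\prec Q^*\preceq I$, and
\[
\tfrac14I\preceq W_c:=\sum_{k\ge0}A^kBB^\top(A^\top)^k\preceq4I.
\]
\end{definition}

For a candidate cost $Q\succeq0$, define $X$, $R$ and $f$ by
\begin{equation}\label{eq:loss}
\begin{gathered}
X=Q+\bar K^\top\bar K+A_K^\top XA_K,\\
R(Q)=B^\top XA_K-\bar K,\qquad f(Q)=\tfrac12\norm{R(Q)}^2.
\end{gathered}
\end{equation}
In the notation of \cite{Li}, $R=H_{ux}-H_{uu}\bar K$, so $f$ is the loss used there, evaluated on the true plant. It vanishes exactly when $X$ and $\bar K$ satisfy \eqref{eq:are} with cost $Q$. The learner is therefore not penalized for the non-uniqueness of the cost.

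An \emph{experiment} consists of a deterministic initial state, a causal and possibly randomized rule for $u_k$, and a noise law. Each $w_k$ is independent of the past and of $u_k$, with $\mathbb E w_k=0$ and $\norm{w_k}\le\kappa$. The experiment is \emph{open-loop} if its inputs are deterministic. Let $Z_t$ have the columns $(x_k,u_k)$, $0\le k<t$, and let $\cH_{L,t}$ be the block Hankel matrix of depth $L$ of $u_0,\dots,u_{t-1}$.

\begin{assumption}[PE of order $L\ge n+1$]\label{as:pe}
There is a constant $\bar z$ with $\norm{(x_k,u_k)}\le\bar z$ for all $k$. Almost surely there is a finite $t_0$ such that, for all $t\ge t_0$,
\begin{equation}\label{eq:pe}
\smin(\cH_{L,t})\ge\gamma\sqrt{tL}.
\end{equation}
\end{assumption}

For $L=n+1$ these are the conditions placed on the realized trajectory in \cite[Assumption 1 and Section III-D]{Li}. As there, an \emph{estimator} receives $\bar K$ and the trajectory up to $x_t$, and returns $\hat Q_t\succeq0$. We allow it to be randomized and place no limit on its computation.

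\begin{problem}
Find the critical ratio $\SNR$. This is the infimum of all $s$ for which some estimator achieves $f(\hat Q_t)\to0$ in probability, for every instance in $\cC$ and every experiment satisfying Assumption~\ref{as:pe} with $\gamma/\kappa\ge s$.
\end{problem}

To state the answer, let $\psi(y)=\arsinh(\beta\sinh y)$ and
\begin{equation}\label{eq:E}
\cE=\sup_{y\ge0}\,\{n\psi(y)-(L-1)y\}.
\end{equation}
The derivative $\psi'$ decreases from $\beta$ to $1$, and $\psi(y)-y$ increases to $\log\beta$. With $\alpha=(L-1)/n$ it follows that
\begin{equation}\label{eq:Eclosed}
\frac{\cE}{n}=\begin{cases}
\log\beta,&\alpha=1,\\
\artanh v-\alpha\artanh(v/\alpha),&1<\alpha<\beta,\\
0,&\alpha\ge\beta,
\end{cases}
\end{equation}
where $v=\sqrt{(\beta^2-\alpha^2)/(\beta^2-1)}$. Also $\cE>0$ whenever $\alpha<\beta$.

\begin{theorem}[Critical SNR]\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge4$, $1\le m\le n$, $L\ge n+1$ and $0<\rho<1$,
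\[
\ell^{-C}e^{\cE}\le\SNR\le\ell^{C}e^{\cE}.
\]
\end{theorem}

The upper bound follows from Theorem~\ref{thm:upper}, because the probability that \eqref{eq:pe} fails at time $t$ tends to zero. The lower bound follows from Theorem~\ref{thm:closed}.

\begin{remark}
Since $C$ is absolute, $\rho$ may depend on $n$. For $\rho=1-1/n$ and $L=n+1$, the critical SNR is $(2n-1)^n$ up to a polynomial in $n$.
\end{remark}

\section{Cost Recovery Above the Threshold}\label{sec:upper}
This section derives a robust fundamental lemma that benefits from PE orders beyond $n+1$, and then bounds the loss of a least-squares estimator. We first record that the instances in $\cC$ are polynomially conditioned. The proof is in Appendix~\ref{app:cond}.

\begin{lemma}\label{lem:cond}
For every instance in $\cC$,
\[
\max_{z\in\T}\norm{(zI-A)^{-1}}_2\le\Gamma:=6n/(1-\rho).
\]
The matrices $P$, $\bar K$ and $\Sigma=\sum_{k\ge0}(A_K^\top)^kA_K^k$ have norms $\lesssim1$. Let $\Delta=\norm{[\hat A~\hat B]-[A~B]}_2$. If $\Delta\le\ell^{-C}$ for a sufficiently large absolute $C$, then $\hat A-\hat B\bar K$ is stable, and the residual $\hat R$ obtained from \eqref{eq:loss} with $(\hat A,\hat B)$ satisfies
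\[
\norm{\hat R(Q)-R(Q)}\lesssim(1+\norm Q_2)\Delta .
\]
\end{lemma}

\subsection{A Robust Fundamental Lemma of Arbitrary Order}
The arguments of \cite{Green,Berberich} filter the data by the characteristic polynomial of $A$. With PE of order $L$ one may use any multiple of it of degree less than $L$. We choose a multiple whose modulus varies little on $\T$. Its construction is given in Appendix~\ref{app:flat}.

\begin{lemma}\label{lem:flat}
Let $a$ be a monic polynomial of degree $n$ with all zeros in $|z|\le\rho$. Then $a$ divides a nonzero complex polynomial $g$ of degree at most $L-1$ such that
\[
\frac{\max_\T|g|}{\min_\T|g|}\le\Omega:=\frac{25n^2}{(1-\rho)^2}\,e^{\cE}.
\]
\end{lemma}

\begin{proposition}\label{prop:rfl}
For every instance in $\cC$, every trajectory of \eqref{eq:sys} with $\norm{w_k}\le\kappa$, and every $t\ge L$,
\[
\smin(Z_t)\ge\frac{\smin(\cH_{L,t})}{2\Omega}-\Gamma\kappa\sqrt t .
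\]
\end{proposition}
\begin{proof}
Take $g=\sum g_jz^j$ from Lemma~\ref{lem:flat} with $a(z)=\det(zI-A)$, so that $g(A)=0$. Fix a unit vector $(\xi,\eta)$ and let $y_k=\xi^\top x_k+\eta^\top u_k$. The row vectors
\[
d(z)=g(z)\xi^\top(zI-A)^{-1},\qquad c(z)=d(z)B+g(z)\eta^\top
\]
are polynomials of degree at most $L-1$, with $d_j=\xi^\top\sum_{i>j}g_iA^{i-1-j}$. Iterating \eqref{eq:sys} gives, for $0\le k\le t-L$,
\[
\sum_jg_jy_{k+j}=\sum_jc_ju_{k+j}+\sum_jd_jw_{k+j}.
\]
Regard each sum as a vector indexed by $k$. By Parseval's identity the left side has norm at most $\max_\T|g|\,\norm y$, and the last sum has norm at most $\max_\T|g|\,\Gamma\kappa\sqrt t$. The middle sum has norm at least $\smin(\cH_{L,t})\norm c_\T$, and
\[
\norm c_\T^2\ge\min_\T|g|^2\,(\xi^\top W_c\xi+\norm\eta^2)\ge\tfrac14\min_\T|g|^2 .
\]
Dividing by $\max_\T|g|$ proves the claim.
\end{proof}

\subsection{Convergence Analysis}
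Let $[\hat A_t~\hat B_t]=[x_1\cdots x_t]Z_t^\dagger$ be the least-squares estimate, and let $\hat f_t$ be the loss \eqref{eq:loss} of this estimated plant. This is the data-driven loss of \cite{Li}. Let $\hat Q_t$ be the minimizer of $\hat f_t$ over $0\preceq Q\preceq I$ of least norm. Put $\hat Q_t=0$ if $\hat A_t-\hat B_t\bar K$ is unstable.

\begin{theorem}\label{thm:upper}
Consider an instance in $\cC$ and an experiment satisfying Assumption~\ref{as:pe}. Suppose that either $\gamma/\kappa\ge4\Gamma\Omega$ or the experiment is open-loop. For each $t\ge L$ and $\delta\in(0,1)$, outside an event of probability at most $\delta$, inequality \eqref{eq:pe} at time $t$ implies
\begin{equation}\label{eq:rate}
f(\hat Q_t)\lesssim\frac{e^{2\cE}\kappa^2}{\gamma^2t}\log\frac{2\bar z}{\gamma\delta}.
\end{equation}
\end{theorem}
\begin{proof}
\textbf{(i) Reduction to the model error.} Let $\Delta_t=\norm{[\hat A_t~\hat B_t]-[A~B]}_2$. If $\Delta_t\le\ell^{-C}$, then $\norm{\hat R(\hat Q_t)}\le\norm{\hat R(Q^*)}$ and $R(Q^*)=0$, so Lemma~\ref{lem:cond} gives $f(\hat Q_t)\lesssim\Delta_t^2$. Otherwise the same bound holds because $f\lesssim1$ on $0\preceq Q\preceq I$. Note also that \eqref{eq:pe} forces $\bar z\ge\gamma$.

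\textbf{(ii) Lower bound for $\smin(Z_t)$.} Put $\sigma=\gamma\sqrt t/(4\Omega)$. If $\gamma/\kappa\ge4\Gamma\Omega$, then \eqref{eq:pe} and Proposition~\ref{prop:rfl} give $\smin(Z_t)\ge\sigma$.

In the open-loop case write $Z_t=\bar Z+\tilde Z$, where $\bar Z$ is the deterministic noise-free response. Proposition~\ref{prop:rfl} gives $\smin(\bar Z)\ge2\sigma$. Let the columns of $V$ be an orthonormal basis of the row space of $\bar Z$. Then $\smin(Z_t)\ge\smin(Z_tV)\ge2\sigma-\norm{\tilde ZV}$. The matrix $\tilde ZV$ has at most $2n^2$ nonzero entries. Each has the form $\sum_ja_j^\top w_j$ with deterministic $a_j$ and $\sum_j\norm{a_j}^2\le\Gamma^2$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
\[
\norm{\tilde ZV}^2\le4n^2\kappa^2\Gamma^2\log(8n^2/\delta).
\]
If this bound is at most $\sigma^2$, then again $\smin(Z_t)\ge\sigma$. If not, the right side of \eqref{eq:rate} is $\gtrsim1$ and there is nothing to prove.

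\textbf{(iii) Upper bound for $\Delta_t$.} Let $V_t=\sigma^2I+Z_tZ_t^\top$, and let $\omega\in\mathbb R^t$ list one coordinate of $w_0,\dots,w_{t-1}$. For predictable regressors and martingale differences bounded by $\kappa$, \cite[Theorem 1]{APS} states that, with probability at least $1-\delta'$,
\[
\norm{V_t^{-1/2}Z_t\omega}^2\le\kappa^2\big(\log\det(V_t/\sigma^2)+2\log(1/\delta')\big).
\]
When $\smin(Z_t)\ge\sigma$ we have $(Z_tZ_t^\top)^{-2}\preceq2\sigma^{-2}V_t^{-1}$. Summing over the $n$ coordinates with $\delta'=\delta/(2n)$ yields
\[
\Delta_t^2\le\frac{4n\kappa^2}{\sigma^2}\Big(n\log\Big(1+\frac{16\Omega^2\bar z^2}{\gamma^2}\Big)+\log\frac{2n}\delta\Big).
\]
Since $\Omega\lesssim e^{\cE}$ and $\log\Omega\lesssim1$, this proves \eqref{eq:rate}.
\end{proof}

\begin{remark}
The same argument applies to recursive estimators. If $\Delta_t\le\ell^{-C}$ and $Q_t\succeq0$ minimizes $\hat f_t$ up to a duality gap $\mu_t$, as in \cite{Li}, then Lemma~\ref{lem:cond} gives $f(Q_t)\lesssim\mu_t+(1+\norm{Q_t}_2)^2\Delta_t^2$.
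\end{remark}

\section{Lower Bounds for Arbitrary Estimators}\label{sec:lower}
Throughout this section $n\ge4$ and $N=n-1$. We first find an output of a well-conditioned plant that PE inputs can leave almost unexcited. We then alter the plant along this output in a way that preserves the expert gain and changes the valid costs.

\subsection{A Plant with a Hidden Output}
Let $\lambda_1=\dots=\lambda_N=\rho$ and $\lambda_n=\lambda:=\rho/2$. The $i$th state belongs to the lossless section
\[
\begin{bmatrix}x_i^+\\v_i'\end{bmatrix}=
\begin{bmatrix}\lambda_i&\sqrt{1-\lambda_i^2}\\\sqrt{1-\lambda_i^2}&-\lambda_i\end{bmatrix}
\begin{bmatrix}x_i\\v_i\end{bmatrix}.
\]
Connect the sections by $v_1=u^{(1)}$ and $v_{i+1}=v_i'$, except that $v_n=u^{(2)}$ when $m\ge2$. Any further inputs correspond to zero columns of $B$. In this section $(A,B)$ denotes the resulting plant.

The interconnection is a product of orthogonal maps, so $AA^\top+BB^\top=I$ and $W_c=I$. The matrix $A$ is lower triangular with diagonal entries $\lambda_i$, and $Ae_n=\lambda e_n$. Let $G(z)=(zI-A)^{-1}B$. For $\phi\in\mathbb R^n$ with $\phi_n=0$, the output $\phi^\top x$ responds only to the first input, with transfer function
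\begin{equation}\label{eq:F}
F_\phi(z)=\frac{\sqrt{1-\rho^2}}{z-\rho}\sum_{i=1}^N\phi_i\Big(\frac{1-\rho z}{z-\rho}\Big)^{i-1}=\frac{p_\phi(z)}{(z-\rho)^N}.
\end{equation}
Here $\norm{F_\phi}_\T=\norm\phi$. Hence $\phi\mapsto p_\phi$ is a linear bijection onto the real polynomials of degree less than $N$. The coefficient of $z^{N-1}$ in $p_\phi$ is $\phi^\top Be_1$.

Let $J=\lceil(L+1)/2\rceil$ and $\cZ=\{z:z^{2J}=-1\}$. Every polynomial $c$ of degree less than $2J$ satisfies
\begin{equation}\label{eq:parseval}
\norm c_\T^2=\frac1{2J}\sum_{z\in\cZ}|c(z)|^2 .
\end{equation}
The next lemma is proved in Appendix~\ref{app:hidden}.

\begin{lemma}\label{lem:hidden}
There is a unit vector $\phi^\circ$ with $\phi^\circ_n=0$ such that $F=F_{\phi^\circ}$ and $p=p_{\phi^\circ}$ have the following properties.
\begin{enumerate}
\item[(a)] $p$ has degree $N-1$, all its zeros lie on $\T$, and $p(-1)=0$.
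\item[(b)] $\norm{A^\top\phi^\circ}>1/3$.
\item[(c)] $\varepsilon:=\max_{\cZ}|F|\lesssim e^{-\cE}$, while $|F(1)|\gtrsim1$.
\end{enumerate}
\end{lemma}

\subsection{Plants with a Common Gain and No Common Cost}
For a unit vector $\phi$ with $\phi_n=0$ and for $0\le\tau\le1/4$, let
\[
M_\tau=I+\tau e_n\phi^\top,\qquad(A_\tau,B_\tau)=(M_\tau A,M_\tau B).
\]
Then $A_\tau$ is lower triangular with the same diagonal as $A$, and $\norm{[A_\tau~B_\tau]}_2\le5/4$. Using $AG+B=zG$, one checks that
\begin{equation}\label{eq:Gtau}
G_\tau(z):=(zI-A_\tau)^{-1}B_\tau=G(z)+\frac{\tau z}{z-\lambda}e_n\phi^\top G(z).
\end{equation}
The last term has $\norm{\cdot}_\T$-norm at most $2\tau\le1/2$. The Gramian of $(A_\tau,B_\tau)$ therefore lies between $\frac14I$ and $\frac94I$.

Let $P$ and $\bar K$ solve \eqref{eq:are} for $(A,B)$ and some cost $Q_0\succ0$. Define
\begin{equation}\label{eq:gauge}
P_\tau=M_\tau^{-\top}PM_\tau^{-1},\qquad Q_\tau=Q_0+P_\tau-P.
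\end{equation}
The matrix $[A_\tau~B_\tau]^\top P_\tau[A_\tau~B_\tau]$ does not depend on $\tau$. Thus $P_\tau$ solves the ARE of $(A_\tau,B_\tau,Q_\tau)$ with the \emph{same} gain $\bar K$. This instance lies in $\cC$ whenever $0\prec Q_\tau\preceq I$.

It is not enough that the costs $Q_\tau$ differ, since some other cost might explain $\bar K$ on all these plants. The next proposition excludes this, even for costs of arbitrarily large norm. Put $\epsilon_1=\ell^{-C_1}$, and $\epsilon_m=c_0\rho^4$ for $m\ge2$, with suitable absolute constants $C_1,c_0>0$.

\begin{proposition}\label{prop:sep}
Let $\phi$ be a unit vector with $\phi_n=0$ that is equal or sufficiently close to $\phi^\circ$. There are $Q_0$ and $\tau_1,\dots,\tau_8\in(0,1/4]$ such that the instances $(A_{\tau_i},B_{\tau_i},Q_{\tau_i})$ lie in $\cC$, and their losses $f^{(i)}$ have the following property. Every $Q\succeq0$ satisfies $f^{(i)}(Q)<\epsilon_m$ for at most two indices $i$.
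\end{proposition}
\begin{proof}
The case $m=1$ is treated in Appendix~\ref{app:single}. For $m\ge2$ take $\tau_i=i/32$ and
\[
Q_0=\tfrac1{300}\big(\phi\phi^\top+e_ne_n^\top+\tfrac1nI\big).
\]

\textbf{(i) The expert gain.} On $\T$ the return-difference identity reads
\[
I+G^*Q_0G=(I+\bar KG)^*(I+B^\top PB)(I+\bar KG).
\]
Taking traces and averaging over $\T$ gives $\norm{\bar K}^2\le\tr Q_0=1/100$. Hence $\norm{A_K}_2\le1.1$, and Lemma~\ref{lem:hidden}(b) gives $\norm{\phi^\top A_K}\ge1/3-1/10>1/5$.

The last state and the second input form a decoupled scalar problem with input coefficient $b_0=\sqrt{1-\lambda^2}$. Its Riccati solution $p_0$ lies between $(Q_0)_{nn}$ and $(Q_0)_{nn}/(1-\lambda^2)$, so $1/300\le p_0\le1/180$. Its gain is $k_0=\lambda b_0p_0/(1+b_0^2p_0)\ge\lambda/400$, and its closed-loop pole is $\nu=\lambda-b_0k_0\in(0,1/2)$. By decoupling,
\[
Pe_n=p_0e_n,\quad\bar Ke_n=k_0e_2,\quad e_2^\top\bar K=k_0e_n^\top .
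\]

\textbf{(ii) Membership in $\cC$.} We have
\[
P_\tau-P=-\tau p_0(e_n\phi^\top+\phi e_n^\top)+\tau^2p_0\phi\phi^\top .
\]
This matrix acts on the span of $\phi$ and $e_n$ and has spectral norm less than $1/300$. Hence $0\prec Q_\tau\preceq I$.

\textbf{(iii) Separation.} Fix $Q\succeq0$. Let $X$ solve \eqref{eq:loss} on the plant $\tau$, whose closed-loop matrix is $M_\tau A_K$. Since $M_\tau A_Ke_n=\nu e_n$,
\[
e_n^\top X(I-\nu M_\tau A_K)=e_n^\top Q+k_0^2e_n^\top .
\]
The second row of the residual is $r_\tau=b_0e_n^\top XM_\tau A_K-k_0e_n^\top$. Consequently
\[
r_\tau(I-\nu M_\tau A_K)=e_n^\top(b_0Q+k_0\lambda I)M_\tau A_K-k_0e_n^\top .
\]
The right side is affine in $\tau$ with slope $(b_0Q_{nn}+k_0\lambda)\phi^\top A_K$. As $Q_{nn}\ge0$, this slope has norm at least $\lambda^2/2000$. Also $\norm{I-\nu M_\tau A_K}_2\le2$. For $i\ne j$ we obtain
\[
2\big(\norm{r_{\tau_i}}+\norm{r_{\tau_j}}\big)\ge\lambda^2/64000 .
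\]
Thus $f^{(i)}(Q)<c_0\rho^4$ holds for at most one $i$.
\end{proof}

\subsection{Closed-Loop Data}
We write $\mathbb P_i$ for probability under the $i$th instance.

\begin{theorem}[Failure with unlimited data]\label{thm:closed}
Let $n\ge4$ and $\gamma/\kappa\le\ell^{-C}e^{\cE}$, where $C$ is a sufficiently large absolute constant. There are eight instances in $\cC$ with a common expert gain, and one experiment that satisfies Assumption~\ref{as:pe} on all of them, such that for every estimator and every $t$,
\[
\frac18\sum_{i=1}^8\mathbb P_i\big(f^{(i)}(\hat Q_t)\ge\epsilon_m\big)\ge\frac34 .
\]
In this experiment $x_0=0$, and the noise is i.i.d.\ uniform on the ball of radius $\kappa$. The first input is a stabilizing linear state feedback, and any other inputs are white.
\end{theorem}
\begin{proof}
\textbf{(i) The experiment.} For $0<r<1$, let $\phi=\phi(r)$ be the unit vector for which $p_\phi(z)$ is a positive multiple of $p(z/r)$. Then $\phi\to\phi^\circ$ as $r\uparrow1$, and $\phi^\top Be_1\ne0$. Apply the minimum-variance regulator of the output $\phi^\top x$,
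\begin{equation}\label{eq:mv}
u_k^{(1)}=-\frac{\phi^\top Ax_k}{\phi^\top Be_1}.
\end{equation}
Let the other inputs be independent random signs multiplied by $2\gamma\sqrt L$. Since $\phi^\top Be_1+\phi^\top AGe_1=zF_\phi$, the closed loop has characteristic polynomial $z(z-\lambda)p_\phi(z)/(\phi^\top Be_1)$. The zeros of $p_\phi$ have modulus $r$. The loop is therefore stable and the trajectory is bounded.

\textbf{(ii) Identical data.} Under \eqref{eq:mv}, $\phi^\top(Ax_k+Bu_k)=0$. Hence $A_\tau x_k+B_\tau u_k=Ax_k+Bu_k$ for every $\tau$. The eight instances of Proposition~\ref{prop:sep} thus produce the same trajectory, and they have the same gain. So $\hat Q_t$ has the same law under all of them. Each of its values fails on at least six instances, which gives the stated inequality.

\textbf{(iii) The level of excitation.} The first input does not depend on the other inputs. It is the output of the filter $-\phi^\top A(zI-A)^{-1}/(zF_\phi(z))$ driven by $w$, whose covariance is $\kappa^2I/(n+2)$. As $\norm{zI-A}_2\le2$, its stationary spectral density is at least
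\begin{equation}\label{eq:density}
\frac{\kappa^2\norm{A^\top\phi}^2}{4(n+2)|F_\phi(z)|^2}.
\end{equation}
By the ergodic theorem and stability, $t^{-1}\cH_{L,t}\cH_{L,t}^\top$ converges almost surely to the stationary covariance of $L$ consecutive inputs. This matrix is block diagonal across the input channels, and each white channel contributes $4\gamma^2LI$. For $r$ close to $1$, the block of the first channel has least eigenvalue at least
\begin{equation}\label{eq:toep}
\frac{\kappa^2}{36(n+2)}\min_c\norm{c/F_\phi}_\T^2,
\end{equation}
where $c$ ranges over polynomials with $\deg c<L$ and $\norm c_\T=1$.

Consider such a $c$ and the limiting function $F$. If $\norm{c/F}_\T$ is finite, then $p$ divides $c$ by Lemma~\ref{lem:hidden}(a). So $g=c/F$ is a polynomial of degree at most $L<2J$. Applying \eqref{eq:parseval} to $c=Fg$ and to $g$ gives $1\le\varepsilon\norm g_\T$. Thus $\norm{c/F}_\T\ge1/\varepsilon$ in all cases.

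By compactness of the set of admissible $c$ and Fatou's lemma, the minimum in \eqref{eq:toep} has lower limit at least $\varepsilon^{-2}$ as $r\uparrow1$. Assumption~\ref{as:pe} therefore holds for $r$ close to $1$ as soon as
\[
\gamma/\kappa<\big(6\varepsilon\sqrt{(n+2)L}\big)^{-1}.
\]
Lemma~\ref{lem:hidden}(c) completes the proof.
\end{proof}

\begin{remark}
Under \eqref{eq:mv} the matrix $Z_t$ is rank deficient for every $t$. That feedback can cause this is well known \cite{Gustavsson}. The theorem shows that it can do so on a well-conditioned plant while the input is PE at an exponentially large SNR, and that knowing $\bar K$ does not help. There is no conflict with \cite{Li}. Any valid SNR condition, however it is expressed, must be at least this large on these plants.
\end{remark}

\subsection{Open-Loop Data}
The loop in Theorem~\ref{thm:closed} is lightly damped, and we give no bound on its $\bar z$ or $t_0$. Both are polynomial in the next experiment, which instead uses rank-one noise and a nonzero initial state.

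\begin{theorem}[Sample complexity]\label{thm:open}
Let $n\ge4$ and $\gamma,\kappa>0$. There are eight instances in $\cC$ with a common expert gain, and one open-loop experiment with periodic input and i.i.d.\ noise, with the following properties. Assumption~\ref{as:pe} holds with $t_0\lesssim1$ and $\bar z\lesssim\gamma+\kappa$. For every estimator and every $t\le\ell^{-C}e^{2\cE}\kappa^2/\gamma^2$, with $C$ a sufficiently large absolute constant,
\[
\frac18\sum_{i=1}^8\mathbb P_i\big(f^{(i)}(\hat Q_t)\ge\epsilon_m\big)\ge\frac12 .
\]
\end{theorem}
\begin{proof}
\textbf{(i) The experiment.} Use Proposition~\ref{prop:sep} with $\phi=\phi^\circ$, and let $\bar u=\gamma\sqrt{8JL}$. The input is zero except at the times $2Jj$, $j\ge0$, where
\[
u^{(i)}_{2Jj}=\bar u\cos\big(\pi j(m+1-i)/m\big),\qquad 1\le i\le m.
\]
Since $2J>L$, the matrix $\cH_{L,t}\cH_{L,t}^\top$ is block diagonal. Over each period of length $4Jm$ we have $\sum u_ku_k^\top\succeq m\bar u^2I$. For $t\ge12Jm$ it follows that
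\[
\smin(\cH_{L,t})^2\ge m\bar u^2\Big\lfloor\frac{t-L+1}{4Jm}\Big\rfloor\ge\frac{\bar u^2t}{8J}=\gamma^2tL .
\]
Take the real initial state $x_0=\frac{\bar u}{2J}\sum_{z\in\cZ}G(z)e_1$. Let $w_k=\omega_ke_n$, where $\omega_k$ has density $\kappa^{-1}\cos^2(\pi\omega/(2\kappa))$ on $[-\kappa,\kappa]$. Lemma~\ref{lem:cond} gives $\sum_k(A_\tau^\top)^kA_\tau^k\preceq\Gamma^2I$, and so $\norm{A_\tau^k}_2^2\le\Gamma^2(1-\Gamma^{-2})^k$. Hence $\bar z\lesssim\gamma+\kappa$.

\textbf{(ii) Nearly identical data.} The first $N$ states are deterministic and do not depend on $\tau$. They start in the steady state of the input $u_k^{(1)}=\frac{\bar u}{2J}\sum_{z\in\cZ}z^k$. Therefore
\[
|\phi^\top x_k|=\Big|\frac{\bar u}{2J}\sum_{z\in\cZ}z^kF(z)\Big|\le\bar u\varepsilon .
\]
Through a bijection that does not depend on $\tau$, the data are equivalent to the independent variables
\[
e_n^\top(x_{k+1}-Ax_k-Bu_k)=\omega_k+\tau\phi^\top x_{k+1},\quad k<t.
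\]
The square root of the noise density is absolutely continuous, and its derivative has $L^2$ norm $\pi/(2\kappa)$. A shift by $s$ thus moves it by at most $\pi|s|/(2\kappa)$ in $L^2$. This Hellinger distance dominates total variation, and its square is subadditive over products. Hence each $\mathbb P_i$ is within total variation distance $\pi\bar u\varepsilon\sqrt t/(8\kappa)$ of the law for $\tau=0$. By Lemma~\ref{lem:hidden}(c), this is at most $1/4$ for the stated $t$.

Under the law for $\tau=0$, Proposition~\ref{prop:sep} makes the average failure probability at least $3/4$. Changing the law lowers it by at most $1/4$.
\end{proof}

\begin{remark}
In this experiment the unit vector $[A~B]^\top\phi$ shows that $\smin(Z_t)\le\bar u\varepsilon\sqrt t$. So the constant $\Omega$ in Proposition~\ref{prop:rfl} is also optimal up to polynomial factors. The plants themselves are easy to learn. By Theorem~\ref{thm:upper}, the same periodic design with $L=\lceil\beta n\rceil+1$ recovers a valid cost to inverse-polynomial accuracy from polynomially many samples, at any fixed SNR.
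\end{remark}

\section{Numerical Example}\label{sec:example}
Let $\rho=0.9$, so that $\beta=19$. Formula \eqref{eq:Eclosed} gives the following growth factors of the critical SNR per state.
\begin{center}
\begin{tabular}{c|ccccc}
$(L-1)/n$&1&2&5&10&19\\\hline
$e^{\cE/n}$&19&7.33&2.86&1.50&1
\end{tabular}
\end{center}

The effect is already large in small dimensions. Let $n=10$ and $L=11$, and take $\phi_i=2^{-8}\binom8{i-1}$ for $i\le9$. By \eqref{eq:F},
\[
F_\phi(z)=\sqrt{1-\rho^2}\Big(\frac{1-\rho}2\Big)^8\frac{(z+1)^8}{(z-\rho)^9},
\]
and $\norm{A^\top\phi}^2=12870/65536-0.19\cdot0.05^{16}>0.196$. After normalization, $\phi$ has properties (a) and (b) of Lemma~\ref{lem:hidden}, and $F_\phi(1)\ne0$. The proof of Proposition~\ref{prop:sep} then gives a positive error floor. It remains to evaluate \eqref{eq:density}, which does not depend on the normalization.

If $\deg c\le10$ and $\norm{c/F_\phi}_\T$ is finite, then $c=(z+1)^8q$ with $\deg q\le2$. On $\T$ we have $|z-\rho|\ge\frac{1+\rho}2|z-1|$, so
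\[
\norm{c/F_\phi}_\T^2\ge\tfrac14\beta^{17}\norm{(z-1)^9q}_\T^2 .
\]
The quadratic forms $\norm{(z-1)^9q}_\T^2$ and $\norm{(z+1)^8q}_\T^2$ have symmetric Toeplitz matrices $T_-$ and $T_+$, with first rows $(48620,-43758,31824)$ and $(12870,11440,8008)$. The first row of $50T_--T_+$ is
\[
(a_0,a_1,a_2)=(2418130,\,-2199340,\,1583192).
\]
This matrix is positive definite, because $a_0>a_2>0$ and $a_0(a_0+a_2)>2a_1^2$. Hence $\norm{c/F_\phi}_\T^2\ge19^{17}\norm c_\T^2/200$. Step (iii) of Theorem~\ref{thm:closed} now applies whenever $(\gamma/\kappa)^2$ is less than
\[
\frac{0.196\cdot19^{17}}{4\cdot12\cdot200\cdot11}>1.01\times10^{16}.
\]
Thus, with ten states, one input and poles of modulus at most $0.9$, the PE assumption of \cite{Li} at an SNR of $10^8$ does not allow any estimator to be consistent on $\cC$.

\section{Conclusion}\label{sec:concl}
For stable, well-conditioned plants we determined, up to polynomial factors, the worst-case SNR at which arbitrary PE off-policy data suffice for inverse LQR. With PE of order $n+1$ it is $((1+\rho)/(1-\rho))^n$, and no change of algorithm can remove this requirement. Restricting to open-loop inputs turns it into an exponential sample size. The exponent disappears exactly when the PE order reaches $n(1+\rho)/(1-\rho)+1$. The polynomial factors and the case of unstable plants are left open.

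\appendix
\subsection{Proof of Lemma~\ref{lem:cond}}\label{app:cond}
The matrix $T=W_c^{-1/2}AW_c^{1/2}$ satisfies $TT^\top\preceq I$. Davies and Simon \cite{DaviesSimon} proved that, for an $n\times n$ matrix $T$ and $|z|\ge\norm T_2$,
\[
\norm{(zI-T)^{-1}}_2\le\frac{\cot(\pi/(4n))}{\operatorname{dist}(z,\operatorname{spec}T)} .
\]
Since $W_c^{1/2}$ has condition number at most $4$, the resolvent bound follows.

For the noise-free plant, the zero input costs at most $\Gamma^2\norm{x_0}^2$. Hence $\norm P_2\le\Gamma^2$, and the optimal input has energy at most $\Gamma^2\norm{x_0}^2$. This gives $\norm{\bar K}_2\le\Gamma$. Applying the resolvent bound to the optimal state sequence gives $\norm\Sigma_2\le\Gamma^2(1+2\Gamma)^2$.

Let $\hat A_K=\hat A-\hat B\bar K$, so that $\norm{\hat A_K-A_K}_2\lesssim\Delta$. For $\Delta\le\ell^{-C}$ we have $\Sigma-\hat A_K^\top\Sigma\hat A_K\succeq I/2$. Thus $\hat A_K$ is stable and $\sum_k(\hat A_K^\top)^k\hat A_K^k\preceq2\Sigma$. Finally, $\norm X_2\lesssim1+\norm Q_2$ and
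\[
\hat X-X=\sum_{k\ge0}(\hat A_K^\top)^k\big(\hat A_K^\top X\hat A_K-A_K^\top XA_K\big)\hat A_K^k .
\]
So $\norm{\hat X-X}_2\lesssim(1+\norm Q_2)\Delta$, and the bound on $\hat R-R$ follows.

\subsection{Green Functions of an Interval}\label{app:green}
The function $s(z)=|z-\rho|^2/(1+\rho)^2$ is affine in $\operatorname{Re}z$ on $\T$. It maps $\T$ onto $[s_0,1]$, where $s_0=s(1)=\beta^{-2}$. For $c\in(s_0,1)$, the map $\omega(s)=\sqrt{(c-s)/(1-s)}$ takes the complement of $[c,1]$ in the Riemann sphere conformally onto the right half-plane. The Green functions of this complement with poles at $\infty$ and $0$ are therefore
\[
\cG_\infty=\log\Big|\frac{1+\omega}{1-\omega}\Big|,\qquad
\cG_0=\log\Big|\frac{\sqrt c+\omega}{\sqrt c-\omega}\Big|,
\]
extended by zero on $[c,1]$. Parametrize $c$ by $y\in(0,\infty)$ through $\omega(s_0)=\tanh y$, that is, $c=(s_0+\sinh^2y)/\cosh^2y$. Then $\tanh\psi(y)=\tanh y/\sqrt c$, and
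\begin{equation}\label{eq:green}
\cG_\infty(s_0)=2y,\quad\cG_0(s_0)=2\psi(y),\quad\psi'(y)=c^{-1/2}.
\end{equation}

Let $\Pi$ be a polynomial of degree at most $D$ that is divisible by $s^d$. The function $\log|\Pi|-D\cG_\infty+d\cG_0$ extends to a subharmonic function on the complement of $[c,1]$. The maximum principle gives, for every $y\ge0$ (trivially for $y=0$),
\begin{equation}\label{eq:incomplete}
|\Pi(s_0)|\le e^{2Dy-2d\psi(y)}\max_{[s_0,1]}|\Pi| .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
By the oscillation of a real function we mean its supremum minus its infimum.

\textbf{(i) One zero.} We claim that there is a positive measure $\mu$ on $\T$, of mass $\alpha-1$, such that
\[
U(z)=\log|z-\rho|+\int\log|z-\zeta|\,d\mu(\zeta)
\]
has oscillation $\cE/n$ on $\T$. For $\alpha=1$ take $\mu=0$. For $\alpha\ge\beta$, let $\mu$ have density $\alpha-(1-\rho^2)/|\zeta-\rho|^2\ge0$ with respect to normalized arc length. Then $U=0$ on $\T$ by Poisson's formula.

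For $1<\alpha<\beta$, take $c=\alpha^{-2}$ in Appendix~\ref{app:green}. By \eqref{eq:green}, the corresponding $y$ attains the supremum in \eqref{eq:E}. Let $\nu_\infty$ and $\nu_0$ be the harmonic measures on $[c,1]$ seen from $\infty$ and $0$. They are the images of the densities $1/(\pi(1+v^2))$ and $\alpha/(\pi(1+\alpha^2v^2))$ on the line $\omega=iv$. Hence $\alpha\nu_\infty-\nu_0$ is a positive measure of mass $\alpha-1$.

Up to additive constants, the integrals of $\log|s-\cdot|$ against $\nu_\infty$ and $\nu_0$ equal $\cG_\infty(s)$ and $\log|s|+\cG_0(s)$ for all $s\ne0$. These are the standard equilibrium and balayage formulas \cite{SaffTotik}. Let $\mu$ be the conjugation-invariant measure on $\T$ whose image under $s$ is $\alpha\nu_\infty-\nu_0$. On $\T$, $|s(z)-s(\zeta)|$ is a constant multiple of $|z-\zeta||z-\bar\zeta|$. Therefore
\[
2U(z)=(\alpha\cG_\infty-\cG_0)(s(z))+\text{const}.
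\]
The function $\alpha\cG_\infty-\cG_0$ vanishes on $[c,1]$. On $[s_0,c]$ it equals $2\alpha\artanh\omega-2\artanh(\alpha\omega)$, which decreases in $\omega$. It therefore ranges from $0$ to its value $-2\cE/n$ at $s_0$. This proves the claim.

\textbf{(ii) Arbitrary zeros.} If $|\xi|\le\rho$, Poisson's formula expresses $\log|z-\xi|$, for $z\in\T$, as an average over $\theta$ of $\log|z-\rho e^{i\theta}|$. Average the rotations $U(ze^{-i\theta})$ in the same way, and sum over the zeros $\xi$ of $a$. This gives a positive measure $\nu$ on $\T$, of integer mass $L-1-n$, such that
\[
V(z)=\log|a(z)|+\int\log|z-\zeta|\,d\nu(\zeta)
\]
has oscillation at most $\cE$ on $\T$. Let $r=1+(1-\rho)/n$. On $|z|=r$, the function $V-(L-1)\log r$ is a Poisson average of the values of $V$ on $\T$. So $V$ has oscillation at most $\cE$ there as well.

\textbf{(iii) Rounding.} Let $\Phi$ be the distribution function of $\nu$ in the angle $\theta\in(0,2\pi]$. Then $\lfloor\Phi+1/2\rfloor$ is the distribution function of $L-1-n$ unit masses. Let $q$ be the monic polynomial with these zeros. The two distribution functions agree at both ends and differ by at most $1/2$. For $|z|=r$, the total variation of $\theta\mapsto\log|z-e^{i\theta}|$ is $2\log\frac{r+1}{r-1}$. Integration by parts gives
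\[
\Big|\log|q(z)|-\int\log|z-\zeta|\,d\nu\Big|\le\log\frac{r+1}{r-1}\le\log\frac{3n}{1-\rho}.
\]
Put $g(z)=a(z)q(rz)$. On $\T$ we have $1\le|a(rz)/a(z)|\le(1+1/n)^n\le e$. Hence $\max_\T|g|/\min_\T|g|\le9e\,n^2(1-\rho)^{-2}e^{\cE}\le\Omega$.

\subsection{Proof of Lemma~\ref{lem:hidden}}\label{app:hidden}
\textbf{(i) Choice of $y$.} Let $y_1=\frac12\log(n+1)$. From $\psi(y)\ge\log(2\beta\sinh y)$ we get $\psi(y_1)-y_1\ge\log\beta-1/n$. Since $\psi(y)-y\le\log\beta$ and $L-1\ge n$, restricting \eqref{eq:E} to $y\le y_1$ lowers the supremum by at most $1$. For a maximizer $y\in[0,y_1]$,
\begin{equation}\label{eq:shift}
e^{Ly-(n-4)\psi(y)}\le e^{1-\cE+5y}\beta^4\lesssim e^{-\cE}.
\end{equation}

\textbf{(ii) Weighted Fekete points.} Write $n-2=2d+d_0$ with $d_0\in\{1,2\}$, and note that $d<J$. Let $s_1,\dots,s_J$ be the distinct values of $s$ on $\cZ$. Among the index sets $S$ of size $J-d$, choose one that maximizes
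\[
\prod_{j\in S}s_j^d\prod_{i,j\in S,\ i<j}|s_i-s_j| .
\]
For $j\in S$ let
\[
\Pi_j(s)=\Big(\frac s{s_j}\Big)^d\prod_{i\in S\setminus\{j\}}\frac{s-s_i}{s_j-s_i}.
\]
Replacing $j$ by an index $i\notin S$ multiplies the maximized product by $|\Pi_j(s_i)|$. Hence $|\Pi_j(s_i)|\le1$ for all $i$. On $\T$, $z^{J-1}\Pi_j(s(z))$ is a polynomial in $z$ of degree $2J-2$. By \eqref{eq:parseval} and the Cauchy--Schwarz inequality, $|\Pi_j|\le\sqrt{2J}$ on $[s_0,1]$. Since $2(J-1)\le L$ and $2d\ge n-4$, \eqref{eq:incomplete} and \eqref{eq:shift} give $|\Pi_j(s_0)|\lesssim e^{-\cE}$.

Let $\Theta(s)=s^{-d}\prod_{i\notin S}(s-s_i)$. Let $T$ be the polynomial of degree $J$ with $T(s(e^{i\theta}))=\cos J\theta$. Its zeros are $s_1,\dots,s_J$, and $T(s_0)=1$. Factoring $T$ gives, for $j\in S$,
\[
\Theta(s_j)/\Theta(s_0)=T'(s_j)(s_0-s_j)\Pi_j(s_0).
\]
By Markov's inequality, $|T'(s_j)(s_0-s_j)|\le2J^2$. As $\Theta$ vanishes at the remaining nodes, $|\Theta(s_j)|\lesssim e^{-\cE}|\Theta(s_0)|$ for $1\le j\le J$.

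\textbf{(iii) Properties (a) and (c).} Let $p$ be the real polynomial with a zero of order $d_0$ at $-1$ and simple zeros at the $2d$ points of $\cZ$ where $\Theta(s(z))=0$. Scale it so that $F=p/(z-\rho)^N$ has $\norm F_\T=1$, and let $\phi^\circ$ be the corresponding vector. Then (a) holds. On $\T$, $|F(z)|$ is a constant multiple of
\[
|\Theta(s(z))|\cdot\frac{|z+1|^{d_0}}{|z-\rho|^{d_0+1}},
\]
and the second factor is largest at $z=1$. Hence $\varepsilon\lesssim e^{-\cE}|F(1)|$. Since $|F(1)|\le\Gamma$, we get $\varepsilon\lesssim e^{-\cE}$.

Take $g$ from Lemma~\ref{lem:flat} with $a(z)=\det(zI-A)$. Then $gF$ is a polynomial of degree less than $2J$, and \eqref{eq:parseval} gives
\[
\min_\T|g|\le\norm{gF}_\T\le\varepsilon\max_\T|g| .
\]
Thus $1\le\Omega\varepsilon\lesssim|F(1)|$, which completes (c).

\textbf{(iv) Property (b).} The M\"obius map in \eqref{eq:F} preserves $\T$. So the real polynomial $\sum_i\phi_i^\circ\zeta^{i-1}$ has $N-1$ zeros on $\T$. Consequently $\phi^\circ_{N+1-i}=\pm\phi^\circ_i$, with one sign for all $i$. Let $b_i=\sqrt{1-\rho^2}(-\rho)^{i-1}$, $i\le N$, be the first $N$ entries of $Be_1$, and let $\tilde b$ be their reversal. Then
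\[
\norm{B^\top\phi^\circ}^2\le\tfrac14\norm{b\pm\tilde b}^2\le\tfrac12\big(1+N(1-\rho^2)\rho^{N-1}\big).
\]
Write $\rho^N=e^{-x}$. Since $N\ge3$,
\[
N(1-\rho^2)\rho^{N-1}=2Ne^{-x}\sinh\tfrac xN\le6e^{-x}\sinh\tfrac x3\le\tfrac34 .
\]
Hence $\norm{A^\top\phi^\circ}^2=1-\norm{B^\top\phi^\circ}^2\ge1/8$.

\subsection{Proof of Proposition~\ref{prop:sep} for One Input}\label{app:single}
\textbf{(i) Choice of the cost.} Let $P'$ solve the ARE of $(A,B)$ with cost $I/2$, so that $P'\succeq I/2$ and $\norm{P'}_2\lesssim1$. Put
\[
P=P'\pm\eta(Be_n^\top+e_nB^\top).
\]
Since $\norm B^2\ge1-\rho^2$, one of the two signs gives $|B^\top Pe_n|\ge\eta(1-\rho^2)$. Define $\bar K$ and $Q_0$ from $P$ by \eqref{eq:are}. Within distance $1/4$ of $P'$, the map $P\mapsto Q_0$ has Lipschitz constant $\lesssim1$. We can therefore take $\eta\gtrsim1$ with $P\succ0$ and $\norm{Q_0-I/2}_2\le1/8$. Then
\[
|\bar Ke_n|=\frac{\lambda|B^\top Pe_n|}{1+B^\top PB}\gtrsim1 .
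\]
Choose $\tau_0\gtrsim1$ with $\tau_0\le1/32$, so small that $\norm{P_\tau-P}_2\le1/8$ for $\tau\le8\tau_0$. Let $\tau_i=i\tau_0$. Then $\frac14I\preceq Q_{\tau_i}\preceq\frac34I$. The choices of $P$, $\bar K$ and $\tau_i$ do not depend on $\phi$.

\textbf{(ii) A return-difference identity with residual.} Fix $Q\succeq0$. Let $X_\tau$ and the row vector $R_\tau$ be given by \eqref{eq:loss} on the plant $\tau$, and put $h_\tau=1+B_\tau^\top X_\tau B_\tau$. For $z=\pm1$, let $x=G_\tau(z)$ and $d=1+\bar Kx$. Then $zx=M_\tau A_Kx+B_\tau d$. Evaluating the quadratic form $X_\tau$ on both sides gives
\begin{equation}\label{eq:kalman}
1+x^\top Qx=h_\tau d^2+2dR_\tau x .
\end{equation}

\textbf{(iii) The case $\phi=\phi^\circ$.} Since $F(-1)=0$, \eqref{eq:Gtau} shows that $x_-=G_\tau(-1)$ and $d_-=1+\bar Kx_-$ do not depend on $\tau$. Identity \eqref{eq:kalman} with $\tau=0$ and cost $Q_0$ gives $(1+B^\top PB)d_-^2\ge1$, so $|d_-|\gtrsim1$. For real $\tau$ define
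\[
x_\tau=G(1)+\frac{\tau F(1)}{1-\lambda}e_n,\qquad d_\tau=1+\bar Kx_\tau,
\]
and the polynomial of degree at most two
\[
\pi(\tau)=1+x_\tau^\top Qx_\tau-\frac{1+x_-^\top Qx_-}{d_-^2}\,d_\tau^2 .
\]
Eliminating $h_\tau$ between the two cases of \eqref{eq:kalman} gives, at each $\tau=\tau_i$,
\[
\pi(\tau)=2d_\tau R_\tau x_\tau-2d_\tau^2R_\tau x_-/d_- .
\]
So $|\pi(\tau_i)|\lesssim\norm{R_{\tau_i}}$, uniformly in $Q$.

On the other hand, the slope of $d_\tau$ has modulus $\gtrsim1$, by step (i) and Lemma~\ref{lem:hidden}(c). Thus $d_\tau$ vanishes at some $\tau_*$ with $|\tau_*|\lesssim1$. There $\pi(\tau_*)\ge1$, because $Q\succeq0$. Lagrange extrapolation to $\tau_*$ from any three of the points $\tau_i$ has weights $\lesssim1$. It follows that one of these three residuals has norm at least $\eta_1$, where $\eta_1\gtrsim1$ does not depend on $Q$.

\textbf{(iv) Nearby $\phi$.} We show that the last statement holds with $\eta_1/2$ for $\phi$ close to $\phi^\circ$. This proves the proposition with $\epsilon_1\le\eta_1^2/8$. Suppose not. Then there are $\phi^{(j)}\to\phi^\circ$ and $Q^{(j)}\succeq0$ whose residuals are smaller than $\eta_1/2$ at three fixed points $\tau_i$. The residual is affine in $Q$, with coefficients continuous in $\phi$. A bounded subsequence of $Q^{(j)}$ would therefore contradict (iii).

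Otherwise a subsequence of $Q^{(j)}/\norm{Q^{(j)}}$ converges to some $Y\succeq0$ with $\norm Y=1$. Take $\phi=\phi^\circ$, let $\tau$ be one of the three points, and put $D=M_\tau A_K$. In the limit,
\[
B_\tau^\top\Big(\sum_{k\ge0}(D^\top)^kYD^k\Big)D=0 .
\]
The matrix $D=M_\tau(I+BB^\top P)^{-1}A$ is invertible. Multiplying on the right by $D^{-1}B_\tau$ shows that $YD^kB_\tau=0$ for all $k$. Controllability gives $Y=0$, a contradiction.

\end{document}
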